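# Stability Characterizes Sequential no-Substitution Selection, with Optimal Rates for $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the no-substitution setting, at most $k$ points are selected from an i.i.d. stream, and every decision is immediate and final. Hess and Sabato (2020) introduced this setting for $k$-median clustering and asked how success in it relates to stability. We show that the two are equivalent, for every objective. The stability of a sample is the number of refusals that an adversary needs in order to defeat an offline selector who sees the whole sample. A single algorithm, which does not know the distribution, succeeds whenever the stability of a sample of size $n$ exceeds a threshold of order $k\log(n/k)/\log\log(n/k)$. This threshold is tight. Conversely, if any no-substitution algorithm succeeds, then samples are stable.

We use this result to determine the optimal error of $k$-median clustering at the best possible approximation factor, which is $2$. For a stream of length $m$, the minimax additive error is $\min\{\sqrt{k/m},\,k/m^{2/3}\}$ up to a logarithmic factor, both with and without substitutions. The previous no-substitution bound was $\tilde O(\sqrt{k^3/m})$, and the rate $m^{-2/3}$ appears to be new even for offline algorithms.

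## 1 Introduction

Many selection tasks require acting on a candidate while the candidate is still present. A clinic that recruits a small representative panel must enroll each patient during a visit, and it cannot take an enrollment back. Hess and Sabato (2020) modeled such tasks by the *no-substitution* setting. Points arrive i.i.d. from an unknown distribution, a point can be selected only on arrival, and at most $k$ points are ever selected.

An offline algorithm can exploit a rare coincidence among $k$ sample points, whereas a no-substitution algorithm must commit to the first of them before it knows whether the others will appear. For $k$-median clustering, Hess and Sabato nevertheless matched the optimal offline approximation factor, by selecting only centers that leave many ways to continue. They observed that this resembles stability, and posed the relationship between stability and no-substitution selection as a question. Their analysis also left a statistical gap, since their additive error is $k$ times the offline one. We answer the question for arbitrary objectives, and use the answer to close the gap.

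**Our contributions.** Consider an offline selector who sees an entire sample and makes offers to its points. An accepted offer is binding, but an adversary may refuse offers. The *stability* of the sample is the number of refusals needed to keep her from reaching an acceptable selection. Our results on stability make no assumption on which selections are acceptable.

- *Stability is sufficient.* We give an algorithm, SST, that observes a sample of size $n$ and then selects from the next $n$ points. It succeeds whenever the stability of the sample exceeds a threshold of order $k\log(n/k)/\log\log(n/k)$ (Theorem 3.1). This threshold is tight (Theorem 3.7). A similar result holds if the offline selector may approach the points in any order (Theorem 3.6).
- *Stability is necessary.* If some no-substitution algorithm succeeds, even one that knows the distribution, then somewhat larger samples are stable (Theorem 3.3 and Corollary 3.4).
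- *The optimal rate for $k$-median.* In any metric space of diameter at most $1$, our algorithm SSKM obtains twice the optimal risk plus
$$\tilde O\Big(\min\Big\{\sqrt{k/m},\ k/m^{2/3}\Big\}\Big)$$
on a stream of length $m$ (Theorem 4.1). For every $k\ge2$, a lower bound that matches up to a logarithmic factor holds even for offline algorithms (Theorem 4.7).

Thus an additive error of $\epsilon$ at the factor $2$ takes $\tilde\Theta(\min\{k/\epsilon^2,(k/\epsilon)^{3/2}\})$ points, compared with the previous bound of $\tilde O(k^3/\epsilon^2)$.

### Related Work

Hess and Sabato (2020) give two no-substitution algorithms. The first is efficient and doubles the factor of an offline algorithm. The second, SKM2, takes time exponential in $k$ and obtains the factor $2$ with additive error $O(\sqrt{(k^3\log m+k^2\log(1/\delta))/m})$. Later work studies fixed data sets in random or adversarial order, and obtains purely multiplicative guarantees by selecting more than $k$ centers (Moshkovitz, 2021; Bhattacharjee and Moshkovitz, 2021; Hess et al., 2021). Sabato and Hess (2018) show that exactly emulating a general offline selection algorithm requires a stream whose length is exponential in $k$.

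Offline sample-based $k$-median was studied by Mishra et al. (2001), Czumaj and Sohler (2007) and Ben-David (2007). Fast rates are known there when the approximation factor is relaxed. At the factor $2$ itself, all the bounds we know of decay as $m^{-1/2}$, up to logarithms.

The closest technique to ours is Rubinstein's (2016) algorithm for the secretary problem with $\{0,1\}$ values and downward-closed constraints. It forgets the first half of the stream one point at a time, and accepts an arrival if this increases the size of the best feasible completion. Its analysis uses a reverse-time martingale and a union bound over the algorithm's decisions. SST follows this scheme. Rubinstein's potential drops by at most one per step because the constraints are downward closed. The new ingredients here are a potential that has this property for every objective, and a converse showing that this potential captures what no-substitution algorithms can do.

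Stability implies generalization (Bousquet and Elisseeff, 2002) and characterizes learnability in the general learning setting (Shalev-Shwartz et al., 2010). It has also been related to regret (Ross and Bagnell, 2011). These notions do not involve irrevocable choices. Secretary problems with declined offers have been studied as well (e.g., Perez-Salazar et al., 2021). In that work the online algorithm faces random refusals, whereas our refusals are adversarial and appear only in the offline benchmark.

## 2 Setting and Preliminaries

Write $[n]:=\{1,\dots,n\}$ and $u^+:=\max\{u,0\}$. The letter $C$ denotes a universal constant whose value may change between occurrences. All sets and functions are assumed to be measurable.

Let $P$ be a distribution over a set $\mathcal X$. A *selection* is a multiset $T$ of at most $k$ points, and $T+x$ is the result of adding $x$ to $T$. A *target* $\mathcal G$ is an arbitrary family of selections. A *no-substitution algorithm* reads i.i.d. points from $P$ and may select each point only before reading the next one. It selects at most $k$ points and never discards any. It *succeeds* if its final selection $T_{\rm out}$ is in $\mathcal G$.

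**Definition 2.1.** The *refusal game* on $Y=(y_1,\dots,y_n)$ is played by a selector and an adversary, who both know $Y$ and $\mathcal G$. For $t=1,\dots,n$, if the selector holds fewer than $k$ points, she may make an offer to $y_t$. The adversary either refuses the offer, or lets $y_t$ join her selection permanently. She wins if her final selection is in $\mathcal G$. The *stability* $\mathrm{stab}(\mathcal G,Y)$ is the least number of refusals with which the adversary can force her to lose, or $\infty$ if no number suffices.

It matters that refusals are not announced in advance. For example, let $P$ be uniform on $\mathbb Z_M$ with $M=\lfloor\binom nk/4\rfloor$, and let $\mathcal G$ consist of the selections of size $k$ that sum to zero. The sums of distinct $k$-subsets of a sample are pairwise independent, so a sample of size $n$ contains a solution with probability at least $3/4$. A sample of size $O(bn)$ therefore typically contains more than $b$ disjoint solutions, and survives any $b$ deletions made in advance. Yet a no-substitution algorithm needs $\Omega(M)$ points, because its last selection must take one prescribed value.

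For $k$-median clustering, $(\mathcal X,\rho)$ is a metric space with $\rho\le1$. Let $\rho(z,T):=\min_{t\in T}\rho(z,t)$, with $\rho(z,\emptyset):=1$. The risk of $T$ is $R(P,T):=\mathbb E_{z\sim P}\,\rho(z,T)$. Let $\mathrm{OPT}$ minimize the risk over all sets of $k$ points of $\mathcal X$. As in Hess and Sabato (2020), we assume that a minimizer exists, and we write $R^*:=R(P,\mathrm{OPT})$. Algorithms must take their centers from the sample, so a factor below $2$ is impossible, as a star with an unobserved hub shows.

## 3 A General Algorithm: SST

The algorithm SST (Sequential STable selection) has two phases. It first observes $Y=(y_1,\dots,y_n)$ without selecting anything, and then selects from $X=(x_1,\dots,x_n)$. At time $t$ it uses $y_{t+1},\dots,y_n$ as a stand-in for the future, and selects $x_t$ if doing so makes the remaining game strictly more stable.

Formally, let $s_t(T)$ be the stability of the game on $y_{t+1},\dots,y_n$ when the selector already holds $T$. Then $s_0(\emptyset)=\mathrm{stab}(\mathcal G,Y)$, and $s_n(T)$ is $\infty$ if $T\in\mathcal G$ and $0$ otherwise. If $|T|=k$ then $s_{t-1}(T)=s_t(T)$. If $|T|<k$ then
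$$s_{t-1}(T)=\max\big\{s_t(T),\ \min\{s_t(T)+1,\ s_t(T+y_t)\}\big\}.$$
Define the *acceptance set* $A_t(T):=\{x: s_t(T+x)>s_t(T)\}$ for $|T|<k$, and $A_t(T):=\emptyset$ for $|T|=k$. This set depends on $Y$ only through $y_{t+1},\dots,y_n$. Since all values are integers or $\infty$, the recursion becomes
$$s_{t-1}(T)=s_t(T)+\mathbb I[y_t\in A_t(T)].\tag{1}$$

> **Algorithm 1: SST**
>
> **Input:** $k$, $n$, a target $\mathcal G$, sequential access to $2n$ points.
>
> 1. Observe $Y=(y_1,\dots,y_n)$, and set $T_0\leftarrow\emptyset$.
> 2. For $t=1,\dots,n$, observe $x_t$. If $x_t\in A_t(T_{t-1})$, select it and set $T_t\leftarrow T_{t-1}+x_t$. Otherwise set $T_t\leftarrow T_{t-1}$.
> 3. Return $T_{\rm out}:=T_n$.

Given a membership test for $\mathcal G$, dynamic programming implements SST in time $n^{O(k)}$.

### 3.1 Success guarantee for SST

For $n\ge k$ and $\delta\in(0,1)$, define the threshold
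$$b(n,\delta):=\min_{u\ge e}\ \frac{k\ln(en/k)+3u\,(k+\ln(2/\delta))}{\ln u}.$$

**Theorem 3.1.** *For every target $\mathcal G$ and distribution $P$, the output of SST satisfies*
$$\mathbb P\big[\mathrm{stab}(\mathcal G,Y)>b(n,\delta)\ \text{ and }\ T_{\rm out}\notin\mathcal G\big]\le\delta .$$

Taking $u=e$ shows that
$$b(n,\delta)\le k\ln(en/k)+9(k+\ln(2/\delta)).\tag{2}$$
For constant $\delta$ and large $n/k$, taking $u=\ln(en/k)$ gives $b(n,\delta)=O(k\log(n/k)/\log\log(n/k))$.

By Eq. (1), the algorithm loses a unit of stability only when the discarded point $y_t$ lies in the current acceptance set. The next lemma shows that this rarely happens. The reason is that $x_t$ has the same distribution as $y_t$, and $x_t$ lies in the acceptance set at most $k$ times.

**Lemma 3.2.** *Let $K:=\sum_{t=1}^n\mathbb I[y_t\in A_t(T_{t-1})]$. With probability at least $1-\delta$, $K\le b(n,\delta)$.*

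*Proof.* Let $p_t:=P(A_t(T_{t-1}))$, and let $u$ attain the minimum in the definition of $b(n,\delta)$.

First condition on $Y$. The set $A_t(T_{t-1})$ is then determined by $x_1,\dots,x_{t-1}$. Given these points, the expectation of $2^{-\mathbb I[x_t\in A_t(T_{t-1})]}$ is $1-p_t/2\le e^{-p_t/2}$. Hence $\mathbb E[2^{-|T_n|}e^{\sum_tp_t/2}]\le1$. Since $|T_n|\le k$, Markov's inequality shows that with probability at least $1-\delta/2$,
$$\textstyle\sum_tp_t\le2(k+\ln(2/\delta)).\tag{3}$$

Now condition on $X$ instead, and fix $I\subseteq[n]$ with $|I|\le k$. Define
$$A_t^I:=A_t(\{x_i:i\in I,\ i<t\}),\qquad p_t^I:=P(A_t^I),\qquad K^I:=\textstyle\sum_t\mathbb I[y_t\in A^I_t].$$
The set $A_t^I$ is determined by $y_{t+1},\dots,y_n$. Given these points, the expectation of $u^{\mathbb I[y_t\in A_t^I]}$ is at most $e^{up_t^I}$. Revealing $Y$ in reverse order gives $\mathbb E[u^{K^I}e^{-u\sum_tp_t^I}]\le1$. There are at most $(en/k)^k$ sets $I$. So with probability at least $1-\delta/2$, all of them satisfy
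$$K^I\ln u\le u\textstyle\sum_tp^I_t+k\ln(en/k)+\ln(2/\delta).$$

Take $I$ to be the set of times at which SST selects a point. Then $K^I=K$ and $p_t^I=p_t$, and Eq. (3) completes the proof. ∎

*Proof of Theorem 3.1.* The selection rule gives $s_t(T_t)\ge s_t(T_{t-1})$. By Eq. (1),
$$s_t(T_t)\ge s_{t-1}(T_{t-1})-\mathbb I[y_t\in A_t(T_{t-1})].$$
Therefore $s_n(T_n)\ge\mathrm{stab}(\mathcal G,Y)-K$. If $\mathrm{stab}(\mathcal G,Y)>b(n,\delta)\ge K$, then $s_n(T_n)>0$, which means that $T_n\in\mathcal G$. The theorem follows from Lemma 3.2. ∎

### 3.2 Necessity of stability

The next theorem is a converse to Theorem 3.1. It applies even to algorithms that are designed for the particular distribution $P$.

**Theorem 3.3.** *Suppose that some no-substitution algorithm fails with probability at most $\epsilon$ on a stream of length $n$ from $P$. Then for $Y\sim P^{4n}$ and every $b\ge0$,*
$$\mathbb P[\mathrm{stab}(\mathcal G,Y)\le b]\le2^{k+b}\,(\epsilon+e^{-n/2}).$$

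Together, the two theorems say that stability measures the best achievable error exponent. Let $\epsilon(n)$ be the infimum of the failure probability over algorithms that know $P$, and let $\bar s(n)$ be a median of the stability of a sample of size $n$. Theorem 3.3 gives
$$\bar s(4n)\ge\log_2\frac1{\epsilon(n)+e^{-n/2}}-k-1.$$
In the other direction, if $\bar s(n)$ exceeds the right-hand side of Eq. (2), then fixing a suitable $Y$ in Theorem 3.1 gives $\epsilon(n)\le2\delta$.

The equivalence can also be stated in terms of sample sizes. Let $N_{\rm on}$ be the least $n\ge1$ for which some algorithm that knows $P$ succeeds with probability at least $1/2$ on a stream of length $n$. Let $N_{\rm st}$ be the least $n\ge k$ for which $Y\sim P^n$ has $\mathrm{stab}(\mathcal G,Y)>b(n,1/4)$ with probability at least $3/4$.

**Corollary 3.4.** *For every $\mathcal G$ and $P$,*
$$N_{\rm on}\le N_{\rm st}\le C\,kN_{\rm on}\ln(2N_{\rm on}).$$
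*Moreover, SST succeeds with probability at least $1/2$ on a stream of length $2N_{\rm st}$, without knowing $P$.*

*Proof of Theorem 3.3.* By fixing its random bits, we may assume that the algorithm $\mathcal A$ is deterministic. Toss fair coins $\xi_1,\dots,\xi_{4n}\in\{0,1\}$, and feed $\mathcal A$ the first $n$ points $y_t$ for which $\xi_t=1$. Call the outcome *bad* if fewer than $n$ coins equal $1$, or if $\mathcal A$ fails. Let $\phi_t$ be the probability of a bad outcome given $Y$ and $\xi_1,\dots,\xi_t$. By Hoeffding's inequality, $\mathbb E\phi_0\le\epsilon+e^{-n/2}$.

The selector knows $Y$. She simulates this process, but sets the coins during the game. Note that $\phi_{t-1}$ is the average of the two possible values of $\phi_t$.

- If $\mathcal A$ would select $y_t$ when $\xi_t=1$, she makes an offer to $y_t$. She sets $\xi_t=1$ if the offer is accepted and $\xi_t=0$ if it is refused. In both cases $\phi_t\le2\phi_{t-1}$.
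- Otherwise she makes no offer, and sets $\xi_t$ so that $\phi_t\le\phi_{t-1}$.

Her selection always equals that of $\mathcal A$. Against at most $b$ refusals she makes at most $k+b$ offers, so $\phi_{4n}\le2^{k+b}\phi_0$. Since $\phi_{4n}\in\{0,1\}$, she wins whenever $\phi_0<2^{-(k+b)}$. Markov's inequality for $\phi_0$ gives the claim. ∎

The corollary requires amplifying a constant success probability. We do this with a population version of the recursive goodness of Hess and Sabato (2020).

**Lemma 3.5.** *If $N:=N_{\rm on}<\infty$, then for every $n$ there is an algorithm, depending on $P$, that fails with probability at most $2^ke^{-n/(4N)}$ on a stream of length $n$.*

*Proof.* Let $q:=1/(2N)$. By downward induction on $|T|$, call $T$ *viable* if $T\in\mathcal G$, or if $|T|<k$ and $P(\{x:T+x\text{ is viable}\})\ge q$. In a single step, any algorithm moves from a non-viable selection to a viable one with probability less than $q$. If $\emptyset$ were not viable, the probability of success within $N$ steps would be less than $Nq=1/2$. Hence $\emptyset$ is viable.

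Consider the algorithm that selects every point that keeps its selection viable, until the selection is in $\mathcal G$. Until that time, it selects with probability at least $q$ in each step, and it needs at most $k$ selections. Its failure probability is at most $\mathbb P[\mathrm{Bin}(n,q)<k]\le2^k(1-q/2)^n\le 2^ke^{-n/(4N)}$. ∎

*Proof of Corollary 3.4.* By Theorem 3.1, SST with $n=N_{\rm st}$ succeeds with probability at least $3/4-1/4$. An algorithm that knows $P$ can draw $Y$ by itself, so $N_{\rm on}\le N_{\rm st}$.

For the other inequality, let $N=N_{\rm on}$, $n=\lceil C_0kN\ln(2N)\rceil$ and $b=b(4n,1/4)$. By Eq. (2), $b\le k\ln(4en/k)+28k$. By Lemma 3.5 and Theorem 3.3, a sample of size $4n$ has stability at most $b$ with probability at most $2^{2k+b+1}e^{-n/(4N)}$. This is at most $1/4$ if $C_0$ is a large enough constant. ∎

### 3.3 Offers in an arbitrary order

The selector in Definition 2.1 sees the whole sample, but approaches its points from left to right. Let $\mathrm{stab}^\circ(\mathcal G,Y)$ be the stability when she may approach the points in any adaptive order, each at most once. Since $\mathrm{stab}^\circ\ge\mathrm{stab}$, Theorem 3.3 holds for $\mathrm{stab}^\circ$ as well. This weaker requirement is also sufficient, at the price of a longer stream.

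**Theorem 3.6.** *Let $\kappa:=5k+4\ln(2/\delta)$, let $b\ge2\kappa$ be an integer, and let $M:=\lceil(8n)^{1+2\kappa/b}\rceil$. There is a no-substitution algorithm that observes $Y\sim P^n$ and then at most $(k+b)M$ further points, such that for every $P$,*
$$\mathbb P[\mathrm{stab}^\circ(\mathcal G,Y)\ge b\ \text{ and }\ T_{\rm out}\notin\mathcal G]\le\delta .$$

For constant $\delta$, tolerance to $Ck$ refusals thus yields a stream of length $O(kn^2)$, and tolerance to $Ck\log n$ refusals yields length $O(kn\log n)$. With no such tolerance, the example in Section 2 requires length $\Omega(\binom nk)$. The proof is in Appendix B.

### 3.4 Tightness of the threshold

The threshold in Theorem 3.1 cannot be lowered by more than a constant factor. The proof, in Appendix C, adapts an example of Babaioff et al. (2007).

**Theorem 3.7.** *There are constants $c,C>0$ such that for all $k\ge2$ and $n\ge Ck$ there are $P$ and $\mathcal G$ with the following properties. With probability at least $3/4$, a sample $Y\sim P^n$ has*
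$$\mathrm{stab}(\mathcal G,Y)\ge c\,k\ln(n/k)/\ln\ln(n/k).$$
*However, every no-substitution algorithm, even one that knows $P$, succeeds with probability at most $1/4$ on a stream of length $n$.*

## 4 Obtaining the Optimal Additive Error: SSKM

We now turn to $k$-median clustering on a stream of length $m\ge k$. Set
$$\Lambda:=k\ln(em/k)+\ln(1/\delta),\qquad n:=\lfloor m/3\rfloor,\qquad\lambda:=(\Lambda/(kn))^{1/3}.$$
Note that $\Lambda\ge\max\{k,\ln m\}$. We assume that $n\ge216\Lambda$, since otherwise the guarantee below holds for any output. In particular, $\lambda\le1/6$.

The algorithm SSKM (Sequential Stable $K$-Median) uses the first third of the stream, $S=(z_1,\dots,z_n)$, to define a score. It then runs SST on the lowest level set of the score that is stable.

The main difficulty is the choice of score. The empirical risk fluctuates by order $m^{-1/2}$, which is more than the error we aim for. We therefore estimate, at each $z_i$, twice the distance to $\mathrm{OPT}$, and penalize selections whose distances differ from these estimates. The estimates come from the linear program
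$$\min\sum_{i,j\in[n]}w_{ij}\,\rho(z_i,z_j)\quad\text{s.t.}\quad\sum_jw_{ij}=1\ \ \forall i,\qquad0\le w_{ij}\le c_i\ \ \forall i,j,\qquad\sum_ic_i\le k.\tag{4}$$
Unlike in the usual $k$-median relaxation, the cap $c_i$ belongs to the point being served. For an optimal solution, let $g_i:=\sum_jw_{ij}\rho(z_i,z_j)\in[0,1]$. Define
$$\psi(u):=u+\lambda|u|,\qquad\Psi(T):=\frac1n\sum_{i=1}^n\psi\big(\rho(z_i,T)-g_i\big),\qquad\mathcal G_v:=\{T:\Psi(T)\le v\}.$$

> **Algorithm 2: SSKM**
>
> **Input:** $k$, $m$, $\delta$, sequential access to $m$ points.
>
> 1. Observe $S=(z_1,\dots,z_n)$ and solve (4). Set $b\leftarrow b(n,\delta/(16n))$.
> 2. Observe $Y=(y_1,\dots,y_n)$.
> 3. Let $v$ be the smallest multiple of $1/n$ in $[-1,2]$ with $\mathrm{stab}(\mathcal G_v,Y)>b$.
> 4. Run the selection phase of SST, with $Y$ and $\mathcal G_v$, on the next $n$ points $X$. Return its output.

The score takes values in $[-1,2]$. Hence $\emptyset\in\mathcal G_2$, and $v$ is well defined. By Eq. (2), $b\le C\Lambda$. The running time is $m^{O(k)}$.

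### 4.1 Risk upper bound for SSKM

**Theorem 4.1.** *For every metric space with $\rho\le1$, every distribution $P$ and every $\gamma\in[0,1]$, with probability at least $1-\delta$ the output of SSKM satisfies*
$$R(P,T_{\rm out})\le(2+\gamma)R^*+C\min\Big\{\sqrt{\frac\Lambda m},\ \ k^{1/3}\Big(\frac\Lambda m\Big)^{2/3},\ \ \frac{\Lambda}{\gamma m}\Big\}.$$

The algorithm does not depend on $\gamma$, and for $\gamma=0$ the third term is omitted. The first term matches the offline bound of Ben-David (2007), removing the extra factor of $k$ in SKM2. The second term improves on that offline bound once $m>k^2\Lambda$.

The proof uses the following notation. Let $r(z):=\rho(z,\mathrm{OPT})$. Let $Q_1,\dots,Q_k$ be the Voronoi cells of $\mathrm{OPT}$, with ties broken arbitrarily. Points $z,z'$ in the same cell satisfy $\rho(z,z')\le r(z)+r(z')$. For a function $f$ on $\mathcal X$, let $\mathbb Ef$ and $\hat{\mathbb E}f$ be its means under $P$ and on $S$. Define
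$$D_T(z):=\rho(z,T)-2r(z),\qquad\text{so that}\qquad\mathbb ED_T=R(P,T)-2R^*.$$
The key quantity is the *slack*
$$\omega:=\mathbb E_{z,z'\sim P}\big(2r(z)-\rho(z,z')\big)^+ .$$
If $\omega$ is small, then $g_i$ is a good estimate of $2r(z_i)$, and the penalty keeps the variance of $D_{T_{\rm out}}$ under control. If $\omega$ is large, then a selector can beat $2R^*$ by order $\omega$ despite refusals, and this pays for the poorer estimate.

We use the following standard inequality, proved in Appendix A.

**Lemma 4.2.** *Let $|f|\le2$, $\theta\in(0,1]$ and $\delta'\in(0,1)$. For an i.i.d. sample of size $n$, with probability at least $1-\delta'$,*
$$\hat{\mathbb E}f\le\mathbb Ef+\theta\,\mathbb E|f|+\frac{2\ln(1/\delta')}{\theta n}.$$
*The same holds for a function of two points, averaged over ordered pairs of distinct sample indices, with $\lfloor n/2\rfloor$ in place of $n$.*

The first step bounds the estimation error $V:=\frac1n\sum_i|2r(z_i)-g_i|$.

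**Lemma 4.3.** *With probability at least $1-\delta/4$,*
$$V\le C\min\big\{\sqrt{k(\omega+\Lambda/n)},\ R^*+\Lambda/n\big\}.$$

*Proof.* Let $I(i)$ be the set of indices $j$ such that $z_j$ lies in the cell of $z_i$. Set $c_i=1/|I(i)|$, and set $w_{ij}=c_i$ for $j\in I(i)$ and $w_{ij}=0$ otherwise. This solution is feasible for (4), and its value is at most $2\sum_ir(z_i)$. Hence $\sum_ig_i\le2\sum_ir(z_i)$. Writing $h_i:=(2r(z_i)-g_i)^+$, we get $V\le\frac2n\sum_ih_i$. In particular $V\le4\hat{\mathbb E}r$, and Lemma 4.2 gives the second bound.

For the first bound, let $(w,c)$ be the optimal solution that defines the $g_i$, and let $W_i:=\sum_j(2r(z_i)-\rho(z_i,z_j))^+$. Then
$$h_i\le\sum_jw_{ij}\big(2r(z_i)-\rho(z_i,z_j)\big)^+\le c_iW_i .$$
Since also $h_i\le2$, we have $h_i\le\sqrt{2c_iW_i}$. By the Cauchy–Schwarz inequality,
$$V\le\frac2n\sqrt{2\sum_ic_i\sum_iW_i}\le\sqrt{8k\cdot\frac1{n^2}\sum_iW_i}.$$
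The terms with $j=i$ contribute at most $2/n$ to $n^{-2}\sum_iW_i$. By the second part of Lemma 4.2, the other terms contribute at most $2\omega+C\Lambda/n$. Both applications of Lemma 4.2 use $\theta=1$ and $\delta'=\delta/8$. ∎

The next lemma turns a comparison of scores into a comparison of risks.

**Lemma 4.4.** *Fix $\theta\in[\lambda,1/6]$. With probability at least $1-\delta/4$, all selections $T,T'$ from $X\cup Y$ with $\Psi(T)\le\Psi(T')+1/n$ satisfy*
$$\mathbb E\big[D_T-(\theta-\lambda)|D_T|\big]\le\mathbb E\big[D_{T'}+3\theta|D_{T'}|\big]+2\lambda V+\frac{C\Lambda}{\theta n}.\tag{5}$$

*Proof.* Condition on $X$ and $Y$. They contain at most $e^\Lambda$ selections, and are independent of $S$. Apply Lemma 4.2 to $\pm D_T$ with parameter $\theta/2$, and to $\pm|D_T|$ with parameter $1/2$. By a union bound, with probability at least $1-\delta/4$ all these selections satisfy
$$|\hat{\mathbb E}D_T-\mathbb ED_T|\le\frac\theta2\mathbb E|D_T|+\frac{C\Lambda}{\theta n},\qquad\big|\hat{\mathbb E}|D_T|-\mathbb E|D_T|\big|\le\frac12\mathbb E|D_T|+\frac{C\Lambda}n .$$
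Since $\lambda\le\theta$, it follows that
$$\mathbb E\big[D_T-(\theta-\lambda)|D_T|\big]-\frac{C\Lambda}{\theta n}\ \le\ \hat{\mathbb E}\psi(D_T)\ \le\ \mathbb E\big[D_T+3\theta|D_T|\big]+\frac{C\Lambda}{\theta n}.$$

Next, $\rho(z_i,T)-g_i=D_T(z_i)+(2r(z_i)-g_i)$. Let $a:=\frac1n\sum_i(2r(z_i)-g_i)$, which does not depend on $T$. The triangle inequality gives $|\Psi(T)-\hat{\mathbb E}\psi(D_T)-a|\le\lambda V$. Hence $\Psi(T)\le\Psi(T')+1/n$ implies
$$\hat{\mathbb E}\psi(D_T)\le\hat{\mathbb E}\psi(D_{T'})+2\lambda V+1/n.$$
Combining the last two displays proves the lemma. ∎

It remains to give strategies for the selector in the refusal game on $Y$. They serve only to bound the stability from below, so they may depend on $P$ and $\mathrm{OPT}$. The first strategy uses quantiles of the distance to a center, as in Hess and Sabato (2020), and shares the budget of refusals among all cells.

**Lemma 4.5.** *Fix $\theta\in(0,1/2]$. With probability at least $1-\delta/4$ over $Y$, the selector has a strategy that, against at most $b$ refusals, always ends with a selection $T'$ such that*
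$$\mathbb ED_{T'}\le2\theta R^*+\frac{C\Lambda}{\theta n}.$$

*Proof.* Let $p_i:=P(Q_i)$, and ignore cells with $p_i=0$. Let $\alpha_i$ be the least number such that the *core* $B_i:=\{z\in Q_i:r(z)\le\alpha_i\}$ has mass at least $\theta p_i$. The points of $Q_i$ with $r\ge\alpha_i$ have mass at least $(1-\theta)p_i$. Therefore $p_i\alpha_i\le(1+2\theta)\,\mathbb E[r\,\mathbb I_{Q_i}]$.

The selector makes an offer to $y_t$ whenever it lies in a core from which she holds no point. Let $J$ index the cores from which she holds no point at the end. Every point of $Y$ in these cores was refused, so there are at most $b$ such points. Apply Lemma 4.2, with parameter $1/2$, to the negated indicator of each of the at most $2^k$ unions of cores. With probability at least $1-\delta/4$, this gives $\frac\theta2\sum_{i\in J}p_i\le(b+C\Lambda)/n$ for every $J$ that can arise.

A point $z\in Q_i$ with $i\notin J$ has $\rho(z,T')\le r(z)+\alpha_i$. Hence $R(P,T')\le(2+2\theta)R^*+\sum_{i\in J}p_i$, and the claim follows from $b\le C\Lambda$. ∎

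The second strategy turns the slack into a gain.

**Lemma 4.6.** *With probability at least $1-\delta/4$ over $Y$, the selector has a strategy that, against at most $b$ refusals, always ends with a selection $T'$ such that*
$$\mathbb E\Big[D_{T'}+\frac12|D_{T'}|\Big]\le-\frac\omega{12}+\frac{Ck\Lambda}n .$$

*Proof.* Let $q:=C_0\Lambda/n$ for a large constant $C_0$. By Lemma 4.2, for any $k+1$ fixed sets of mass at least $q$, with probability at least $1-\delta/4$ each set contains more than $b$ points from each half of $Y$. The selector can then obtain a point from any of these sets in either half. We use this for the cores and the set $F$ defined below.

Call a cell *large* if its mass is at least $q$. For a large cell $Q_i$, let $\alpha_i$ be the least number such that the core $B_i:=\{z\in Q_i:r(z)\le\alpha_i\}$ has mass at least $q$. Call $z$ *regular* if it lies in a large cell $Q_i$ and $r(z)\ge\alpha_i$. The irregular points have total mass at most $kq$. Define $\eta(z):=r(z)-\alpha_i$ for regular $z\in Q_i$, and $\eta(z):=0$ for irregular $z$. Let
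$$\Phi(T):=\mathbb E\big[D_T+\tfrac12|D_T|\big]=\tfrac32\,\mathbb E(D_T)^+-\tfrac12\,\mathbb E(-D_T)^+ .$$

*Case 1: $\mathbb E\eta\ge\omega/6$ or $\omega\le16kq$.* The selector obtains one point from each core. Then $D_{T'}\le-\eta$ on regular points, and $D_{T'}\le1$ everywhere. Hence
$$\Phi(T')\le\tfrac32kq-\tfrac12\mathbb E\eta\le-\omega/12+3kq .$$

*Case 2: $\mathbb E\eta<\omega/6$ and $\omega>16kq$.* For $t\in\mathcal X$, define
$$G(t):=\tfrac12\,\mathbb E_{z\sim P}\big(2r(z)-\rho(z,t)\big)^+-\tfrac32\,\eta(t).$$
We have $G\le1$ and $\mathbb EG\ge\omega/2-\omega/4=\omega/4$. So $P(G\ge\omega/8)\ge\omega/8>2kq$. The set $F$ of regular points $t$ with $G(t)\ge\omega/8$ therefore has mass at least $q$.

In the first half of $Y$, the selector obtains a point $t\in F$. Let $Q_j$ be its cell. In the second half, she obtains one point from each core $B_i$ with $i\ne j$. She holds at most $k$ points in total.

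A regular point $z\notin Q_j$ has $D_{T'}(z)\le0$. A regular point $z\in Q_j$ has $D_{T'}(z)\le r(t)-r(z)\le\eta(t)$. Thus $\mathbb E(D_{T'})^+\le\eta(t)+kq$. In addition, $-D_{T'}(z)\ge2r(z)-\rho(z,t)$ for every $z$. Together these give
$$\Phi(T')\le-G(t)+\tfrac32kq\le-\omega/8+\tfrac32kq.\qquad∎$$

We can now prove the theorem.

*Proof of Theorem 4.1.* Given $S$, the targets $\mathcal G_v$ are fixed, and there are at most $4n$ of them. By Theorem 3.1 and a union bound, $\Psi(T_{\rm out})\le v$ with probability at least $1-\delta/4$.

Take any strategy of the selector. Among its outcomes against at most $b$ refusals, let $T'$ have the largest score. Rounding $\Psi(T')$ up to a multiple of $1/n$ gives a level $v'$ with $\mathrm{stab}(\mathcal G_{v'},Y)>b$. Hence
$$\Psi(T_{\rm out})\le v\le\Psi(T')+1/n,$$
and Eq. (5) applies to $T_{\rm out}$ and $T'$. We derive two bounds from it. Each uses the event above, Lemmas 4.3 and 4.4, and one of Lemmas 4.5 and 4.6. So each holds with probability at least $1-\delta$.

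First, use the strategy of Lemma 4.6, and take $\theta=\lambda$ in Eq. (5). Since $3\lambda\le1/2$,
$$\mathbb ED_{T_{\rm out}}\le-\frac\omega{12}+C\lambda\sqrt{k(\omega+\Lambda/n)}+\frac{Ck\Lambda}n+\frac{C\Lambda}{\lambda n}.$$
By the AM–GM inequality, the second term is at most $(\omega+\Lambda/n)/12+C\lambda^2k$. The choice of $\lambda$ gives $\lambda^2k=\Lambda/(\lambda n)=k^{1/3}(\Lambda/n)^{2/3}$. Therefore
$$\mathbb ED_{T_{\rm out}}\le C\big(k^{1/3}(\Lambda/n)^{2/3}+k\Lambda/n\big).\tag{6}$$

Second, fix $\theta\in[\lambda,1/6]$ and use the strategy of Lemma 4.5. Every $T$ satisfies $|D_T|\le D_T+4r$. With the second bound of Lemma 4.3, Eq. (5) gives
$$(1-\theta)\,\mathbb ED_{T_{\rm out}}\le(1+3\theta)\,\mathbb ED_{T'}+C\theta R^*+\frac{C\Lambda}{\theta n}.$$
Hence, for a constant $C_1\ge6$,
$$\mathbb ED_{T_{\rm out}}\le C_1\Big(\theta R^*+\frac\Lambda{\theta n}\Big).\tag{7}$$

If $n\le k^2\Lambda$, then $\theta=\sqrt{\Lambda/n}$ lies in $[\lambda,1/6]$, and Eq. (7) gives the bound $C\sqrt{\Lambda/n}$. If $n>k^2\Lambda$, then the first term of Eq. (6) dominates the second. In both cases,
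$$\mathbb ED_{T_{\rm out}}\le C\min\big\{\sqrt{\Lambda/n},\ k^{1/3}(\Lambda/n)^{2/3}\big\}.\tag{8}$$

It remains to obtain the third term of the theorem. If $\gamma\ge C_1\lambda$, then Eq. (7) with $\theta=\gamma/C_1$ gives $\mathbb ED_{T_{\rm out}}\le\gamma R^*+C\Lambda/(\gamma n)$. If $\gamma<C_1\lambda$, then $k^{1/3}(\Lambda/n)^{2/3}\le C_1\Lambda/(\gamma n)$, so Eq. (8) already implies this bound. Which bound is best depends only on the parameters, so only one of them is needed. Finally, $m\le4n$. ∎

### 4.2 Tightness of the additive error

Both regimes of the rate at the factor $2$ are unavoidable, even if substitutions are allowed.

**Theorem 4.7.** *Let $m\ge k\ge2$. There is a metric space with $\rho\le1$ such that for every offline algorithm that selects at most $k$ centers from an i.i.d. sample of size $m$, some distribution $P$ satisfies*
$$\mathbb E\,R(P,T_{\rm out})\ge2R^*+2^{-11}\min\big\{\sqrt{k/m},\ k/m^{2/3}\big\}.$$

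The proof is in Appendix D. Theorem 4.1 with $\gamma=0$ and $\delta=1/m$ bounds the expected additive error of SSKM by
$$C\min\big\{\sqrt{kL/m},\ k(L/m)^{2/3}\big\},\qquad L:=\ln(em/k).$$
Hence SSKM is minimax optimal up to a factor of $O(L^{2/3})$, among offline and no-substitution algorithms alike.

## 5 Discussion

No-substitution selection is possible exactly when offline selection can withstand refusals, in the quantitative sense of Theorems 3.1 and 3.3. This gives a general way to design no-substitution algorithms. One only needs to exhibit an offline strategy that tolerates $\tilde O(k)$ refusals, and that strategy may use the unknown distribution and its optimal solution. For $k$-median, this shows that forbidding substitutions changes the minimax error by at most a logarithmic factor.

Our results are statistical. Like SKM2, our algorithms take time exponential in $k$, and we do not address the question of Hess and Sabato (2020) about efficient algorithms. We also do not know whether the logarithmic factor in Theorem 4.1 can be removed, or whether the trade-off in Theorem 3.6 is the best possible.

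## References

M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.

P. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 44(5), 1998.

S. Ben-David. A framework for statistical clustering with constant time approximation algorithms for k-median and k-means clustering. *Machine Learning*, 66, 2007.

R. Bhattacharjee and M. Moshkovitz. No-substitution k-means clustering with adversarial order. *ALT*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

A. Czumaj and C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms*, 30, 2007.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

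T. Hess, M. Moshkovitz, and S. Sabato. A constant approximation algorithm for sequential random-order no-substitution k-median clustering. *NeurIPS*, 2021.

T. Hess and S. Sabato. Sequential no-substitution k-median-clustering. *AISTATS*, 2020. arXiv:1905.12925.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301), 1963.

N. Mishra, D. Oblinger, and L. Pitt. Sublinear time approximate clustering. *SODA*, 2001.

M. Moshkovitz. Unexpected effects of online no-substitution k-means clustering. *ALT*, 2021.

S. Perez-Salazar, M. Singh, and A. Toriello. Robust online selection with uncertain offer acceptance. arXiv:2112.00842, 2021.

S. Ross and J. A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.

A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. *STOC*, 2016. arXiv:1604.00357.

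S. Sabato and T. Hess. Interactive algorithms: Pool, stream and precognitive stream. *JMLR*, 18(229), 2018.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

---

# Supplementary Material

## A The concentration inequality

*Proof of Lemma 4.2.* For $|u|\le1$ we have $e^u\le1+u+u^2$. Taking $u=\theta f/2$ and using $f^2\le2|f|$ gives
$$\mathbb Ee^{\theta f/2}\le\exp\big(\tfrac\theta2(\mathbb Ef+\theta\,\mathbb E|f|)\big).$$
The first claim follows from independence and Markov's inequality.

For the second claim we use the argument of Hoeffding (1963). The average over ordered pairs equals the average, over all permutations $\pi$ of $[n]$, of the mean of $f(z_{\pi(2i-1)},z_{\pi(2i)})$ over $i\le\lfloor n/2\rfloor$. Each of these is a mean of $\lfloor n/2\rfloor$ i.i.d. terms. By convexity, their average satisfies the same bound on the exponential moment. ∎

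## B Offers in an arbitrary order

*Proof of Theorem 3.6.* For $U\subseteq[n]$, let $\sigma_U(T)$ be the stability of the arbitrary-order game in which the selector holds $T$ and may approach only $(y_i)_{i\in U}$. It depends on $Y$ only through these points. Suppose that $T\notin\mathcal G$ and $\sigma_U(T)\ge c\ge1$. Then $|T|<k$, and the selector's best first offer is to some $i\in U$ with
$$\sigma_{U\setminus\{i\}}(T+y_i)\ge c\qquad\text{and}\qquad\sigma_{U\setminus\{i\}}(T)\ge c-1.\tag{9}$$

If $\mathrm{stab}^\circ(\mathcal G,Y)<b$, the algorithm stops. Otherwise it sets $T=\emptyset$, $U=[n]$ and $c=b$. It repeats the following round as long as $T\notin\mathcal G$ and $c\ge1$.

1. Choose $i\in U$ that satisfies Eq. (9), and remove it from $U$.
2. Let $A:=\{x:\sigma_U(T+x)\ge c\}$. Note that $y_i\in A$.
3. Read the next $M$ points, and select the first one that lies in $A$. If there is none, decrease $c$ by one.

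Each round preserves the invariant $\sigma_U(T)\ge c$. There are at most $k+b$ rounds, and a failing run has at least $b$ rounds.

Call a round *thin* if $P(A)<1/M$. Let $H$ be the number of rounds that are not thin. Given $Y$ and the past, each such round selects a point with probability at least $1/2$. As in Lemma 3.2, this gives $\mathbb E[2^{-|T_{\rm out}|}e^{H/4}]\le1$. So with probability at least $1-\delta/2$, we have $H\le h:=4(k+\ln(2/\delta))$. It remains to bound the probability that there are at least $b$ rounds, and at least $b-h$ of the first $b$ rounds are thin.

Condition on the points that follow $Y$. A *script* lists distinct indices $i_1,\dots,i_b\in[n]$. For each of the $b$ rounds it also lists either the position of the selected point or "none", with at most $k$ selections overall. There are at most $n^b2^bM^k$ scripts.

A fixed script determines $T$, $U$ and $c$ in each round. It therefore determines the set $A_j$ of round $j$ as a function of the points $y_i$ with $i\notin\{i_1,\dots,i_j\}$. If the script has already made $k$ selections, set $A_j=\emptyset$. Let
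$$Z_j:=\mathbb I[P(A_j)<1/M\text{ and }y_{i_j}\in A_j].$$
Reveal first the points of $Y$ that are outside the script, and then $y_{i_b},\dots,y_{i_1}$ in this order. The conditional expectation of each $M^{Z_j}$ is at most $2$. Hence $\mathbb P[\sum_jZ_j\ge b-h]\le2^bM^{h-b}$.

For the script of the actual run, $Z_j=1$ in every thin round. Since $k+h=\kappa$, a union bound over scripts bounds the remaining probability by $(4n)^bM^{\kappa-b}$. From $b\ge2\kappa$ we get $(1+2\kappa/b)(b-\kappa)\ge b$, so $M^{b-\kappa}\ge(8n)^b$. The probability is therefore at most $2^{-b}\le\delta/2$. ∎

## C Tightness of the threshold

*Proof of Theorem 3.7.* Let $P$ be uniform on $[8n]$ and let $h:=\lfloor k/2\rfloor$. Let $\mathcal G$ consist of the selections of size $k$ that contain at most $h$ distinct values.

Consider any no-substitution algorithm, and call an arrival a *repeat* if it equals a point that the algorithm already holds. The expected number of repeats is at most $n\cdot k/(8n)=k/8$. Success requires at least $k-h\ge k/2$ repeats. By Markov's inequality, it has probability at most $1/4$.

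Now let $j$ be the largest integer with $(8j)^j\le n/k$. For large $n/k$, we have $j\ge6$ and $j=\Theta(\ln(n/k)/\ln\ln(n/k))$. A given value appears at least $j$ times in $Y$ with probability at least
$$\binom nj(8n)^{-j}\Big(1-\frac1{8n}\Big)^n\ge\frac78(8j)^{-j}\ge\frac{7k}{8n}.$$
So the number $N$ of such values has $\mathbb EN\ge7k\ge14$. The counts of different values are negatively associated (Dubhashi and Ranjan, 1998), which gives $\mathrm{Var}(N)\le\mathbb EN$. By Chebyshev's inequality, $N\ge h$ with probability at least $3/4$.

In that event, the selector fixes $h$ such values, and makes offers to all their occurrences until she holds $k$ points. She wins against any $hj-k$ refusals. Since $h\ge k/3$ and $j\ge6$, we have $hj-k\ge kj/6$. ∎

## D Tightness of the additive error

The construction uses pairs of atoms with slightly unequal masses, in the spirit of Bartlett et al. (1998). We place these atoms slightly farther from the hub of a star than its other leaves. The extra distance is just enough to make it unprofitable to spend all $k$ centers on atoms.

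*Proof of Theorem 4.7.* Let $d:=k-1$, and set
$$\epsilon:=\tfrac12\max\big\{m^{-1/3},\sqrt{d/m}\big\},\qquad\mu:=\min\{1/4,\ \epsilon d/16\},\qquad\Delta:=4\mu/d .$$
Then $\epsilon\le1/2$, $\Delta\le\epsilon/4$ and $m\mu\epsilon^2\le d/16$.

The space is a star with hub $o$, under the path metric. It has a continuum of *ordinary* leaves, indexed by $[0,1]$, at distance $1$ from $o$. It also has $2d$ *special* leaves $(i,+)$ and $(i,-)$, for $i\in[d]$, at distance $1+\Delta$ from $o$. The diameter is at most $4$, and we divide all distances by $4$ at the end.

For $\sigma\in\{-1,1\}^d$, let $P_\sigma$ spread mass $1-\mu$ uniformly over the ordinary leaves, and give mass $\frac\mu{2d}(1\pm\epsilon\sigma_i)$ to $(i,\pm)$. The hub has mass zero, so it is never selected. Using the hub and the heavier leaf of each pair as centers shows that
$$2R^*\le2(1-\mu)+\mu(1-\epsilon)(1+\Delta).\tag{10}$$

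Given the output $T$, choose a set $B$ of exactly $d$ special leaves by a fixed rule. If $T$ has at most $d$ special leaves, $B$ contains all of them. Otherwise $T$ consists of $d+1$ special leaves, and $B$ is a subset of $T$. Define
$$\tau_i:=\mathbb I[(i,+)\in B]-\mathbb I[(i,-)\in B],\qquad Z:=\frac1d\sum_i\sigma_i\tau_i .$$
The special leaves outside $B$ have total mass $\frac\mu2(1-\epsilon Z)$. Every unselected leaf is at distance at least $2$ from $T$. So in the first case,
$$R(P_\sigma,T)\ge2(1-\mu)+\mu(1-\epsilon Z).\tag{11}$$
In the second case, the extra special leaf lowers this bound by at most $2\mu/d$. However, all ordinary leaves are then at distance $2+\Delta$ from $T$, which adds $\Delta(1-\mu)\ge3\mu/d$. Hence Eq. (11) holds in both cases.

Let $\sigma$ be uniformly random. If $\sigma$ and $\sigma'$ differ in a single coordinate, then
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{\mu\epsilon}d\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3\mu\epsilon^2}d .$$
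By Pinsker's inequality, the total variation distance between $P_\sigma^m$ and $P_{\sigma'}^m$ is at most $\sqrt{3m\mu\epsilon^2/(2d)}\le1/2$. Since $|\tau_i|\le1$, it follows that $\mathbb E[\sigma_i\tau_i]\le1/2$ for every $i$. Thus $\mathbb EZ\le1/2$.

By Eqs. (10) and (11), for some $\sigma$,
$$\mathbb E\,R(P_\sigma,T)-2R^*\ \ge\ \frac{\mu\epsilon}2-\mu\Delta\ \ge\ \frac{\mu\epsilon}4\ \ge\ \min\Big\{\frac1{32}\sqrt{\frac dm},\ \frac{d}{256\,m^{2/3}}\Big\}.$$
Dividing the distances by $4$ and using $d\ge k/2$ completes the proof. ∎
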